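# Private False Alarms: Information Design for Hybrid Work beyond Public Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner informs a continuum of workers about the risk of infection at their workplace. Workers privately know their values of in-person work, and the cost of attending is the risk times a power of the occupancy. The planner weighs the value created in person against infection costs. Earlier analyses of this model use public signals. We allow arbitrary private signals that are independent of the workers' values.

For uniformly distributed values, we find an optimal mechanism explicitly for every bounded prior, provided the weight on in-person value is at most a stated bound (4/5 for linear costs). It either discloses the risk fully or sends *false alarms* to a random part of the workforce when the risk is intermediate. With linear costs, a utilitarian planner and an atomless prior, full disclosure is optimal exactly when it keeps occupancy at or above one quarter. Otherwise no public signal is optimal. For general value distributions with a continuous positive density and finite mean, we give a necessary and sufficient condition for full disclosure to be optimal under every prior.

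The loss from using public signals can be unbounded. With bounded values, linear costs and a utilitarian planner, scale up any nondegenerate risk that is bounded away from zero. Public signals then retain a vanishing share of first-best welfare, while two private messages retain a constant share.

## 1 Introduction

### 1.1 Motivation and Focus

A worker who comes to the office raises the infection risk of everyone else there. A planner who cannot enforce a capacity limit may still influence attendance through what she discloses about the risk. De Véricourt, Gurkan and Wang (2021) study this instrument for a binary risk. Shah, Amin and Jaillet (2023) allow a continuous risk, characterize optimal signals for fixed occupancy targets, and compute approximately optimal ones for risk-dependent objectives.

In both papers everyone hears the same message. Employers and health agencies can also contact people individually, so the best public signal need not show what information can achieve. We therefore ask: *What is the best information policy when messages can be private, and when is it simply to tell everyone the truth?*

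Private messages change the mathematics of the problem. A public signal is summarized by its posterior mean. A privately informed worker must also forecast attendance, which depends on what her colleagues were told and on their own forecasts. Nor can the planner just recommend actions, because she does not know who values the office most.

### 1.2 Setting and main contributions

We use the model of Shah et al. (2023) with infection cost $\theta x^\gamma$, where $\theta$ is the risk, $x$ the occupancy and $\gamma>0$. Their epidemiological derivation gives $\gamma=1$. The planner places weight $\lambda$ on in-person value and $1-\lambda$ on infection costs.

Our main result, Theorem 1, solves the design problem for uniform values, every bounded prior, every $\gamma$, and every $\lambda\le 2(1+\gamma)/(3+2\gamma)$. When full disclosure is not optimal, two thresholds, determined by one scalar equation, divide the risks into three ranges. Low and high risks are reported truthfully to everyone. At intermediate risks, a random group is told that the risk is high. Fewer of its members attend, which benefits those who come. The price is that workers discount high reports, so the most dangerous states become more crowded. Every optimal mechanism produces the same occupancy.

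Theorem 2 covers general value distributions and all weights. Full disclosure is optimal for every prior if and only if two explicit conditions hold. One is the familiar convexity condition for public signals. The other rules out a gain from misleading a small group. For a utilitarian planner and Weibull values, the conditions hold exactly when the shape parameter is at most $1+1/\gamma$. For that planner they never hold if values are bounded.

Theorem 3 measures the gain from privacy under heavy congestion, for bounded values, linear costs and a utilitarian planner. The public share of first-best welfare tends to zero, while the private share stays positive. For uniform values the private share tends to $\tfrac12(1-R)$, where $R$ is the harmonic mean of the risk divided by its arithmetic mean.

### 1.3 Related Work

The public problem is an instance of Bayesian persuasion (Kamenica and Gentzkow 2011). Our upper bounds attach multipliers to the receivers' first-order conditions. This method is due to Kolotilin (2018) for one receiver and to Smolin and Yamashita (2026) for games. Kolotilin, Corrao and Wolitzky (2025) characterize the optimality of full disclosure to one receiver by a condition on pairs of states. Theorem 2 is a counterpart for a congested population. The added difficulty is that our Lagrangian is nonlinear in the distribution of beliefs across workers. Lemmas 3 and 4 bound it globally.

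The closest explicit solutions concern linear-quadratic games. Bergemann and Morris (2013) show that noisy private signals can be optimal under strong strategic substitutes. Smolin and Yamashita (2026) and Miyashita and Ui (2024) prove the optimality of informing a fixed subset of players, the former for all priors. In those games the strength of the interaction is known. Here it is the unknown state, costs may be nonlinear, and attendance is constrained to be nonnegative. Our optimal mechanism has a different form and depends on the prior.

Private recommendations in routing games are studied by Das, Kamenica and Mirka (2017), Zhu and Savla (2022), and Ambrogio, Cianfanelli and Como (2025). Griesbach et al. (2022) characterize the networks in which full disclosure is always the best *public* signal. Koessler, Scarsini and Tomala (2025) establish unique implementation in nonatomic games with a strictly concave potential, and the uniqueness in our Proposition 1 is of the same kind. Their two-state entry example with identical firms, in which only private signals yield positive profit, anticipates the effect in Theorem 3.

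## 2 Model and Problem Formulation

### 2.1 Agents and Information Environment

Each of a unit mass of risk-neutral agents works either remotely, for payoff zero, or in person, for payoff $v-\beta$. Here
$$\beta=\theta x^\gamma,$$
$x\in[0,1]$ is the in-person mass, and $\gamma>0$. The state $\theta$ has a prior $F$, which may be any distribution on a bounded interval $[0,M]$.

The private value $v$ has distribution $G$, independently of $\theta$. Throughout, $G$ has finite mean and a density $g$ that is continuous and positive on $(0,\bar v)$ and zero elsewhere, with $\bar v\le\infty$. Write $D=1-G$.

A *mechanism* $\pi$ draws a random element $\omega$, consisting of $\theta$ and any further randomization. It then distributes signals across the population according to a distribution $z_\omega$, independently of values. The planner commits to $\pi$, and each agent sees only her own signal $i$. Expectations refer to the joint law of $(\omega,i)$. Mechanisms that treat named groups differently are included, by making the group label part of the signal.

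A mechanism is *public* if every $z_\omega$ is a point mass. *Full disclosure* is the public mechanism $i=\theta$.

### 2.2 Equilibrium characterization

An agent attends when her value exceeds her expected cost $p$. An equilibrium is thus a pair of functions $p(i)$ and $x(\omega)$ with
$$p=\mathbb E[\theta x^\gamma\mid i],\qquad x=\mathbb E[D(p)\mid\omega].\tag{1}$$
The map $\tau(p)=p/D(p)^\gamma$ is an increasing bijection from $[0,\bar v)$ to $[0,\infty)$. Under full disclosure the cost is $\tau^{-1}(\theta)$ and the occupancy is $e(\theta)=D(\tau^{-1}(\theta))$.

### 2.3 Planner preferences and information design problem

For $\lambda\in[0,1]$, the planner's payoff is
$$V(\pi)=\lambda\,\mathbb E\Big[\int_p^\infty v\,dG(v)\Big]-(1-\lambda)\,\mathbb E[x\beta].$$
For public signals and $\gamma=1$, this is the objective $h_{\mathrm{ref}(\lambda)}$ that Shah et al. (2023) take from de Véricourt et al. (2021). The planner is *utilitarian* if $\lambda=\frac12$, in which case $2V$ is the agents' total surplus.

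Let $V^*$ be the supremum of $V$ over all mechanisms and their equilibria. A mechanism is *optimal* if it attains $V^*$. Define
$$U(p)=\lambda\int_p^\infty v\,dG(v)-(1-\lambda)pD(p),\qquad W(\theta)=U(\tau^{-1}(\theta)).$$

**Proposition 1.** *A mechanism has at most one equilibrium, up to null sets, and in it $V=\mathbb E[U(p)]$. A public mechanism has $x=e(\mathbb E[\theta\mid i])$ and $V=\mathbb E\,W(\mathbb E[\theta\mid i])$.*

Our mechanisms therefore need no equilibrium selection. All proofs are in the Appendix.

## 3 Uniformly Distributed Values

In this section $G$ is uniform on $[0,1]$. The case of $[0,\bar v]$ follows by dividing $\theta$ by $\bar v$. The full-disclosure occupancy solves $\theta e^\gamma=1-e$.

### 3.1 Regimes

Set
$$\lambda_1=\frac{2(1+\gamma)}{4+3\gamma},\qquad \lambda_2=\frac{2(1+\gamma)}{3+2\gamma},$$
so that $\frac12<\lambda_1<\frac23<\lambda_2<1$. For $\lambda<\lambda_1$, define
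$$\sigma=1-\frac{\lambda}{(1+\gamma)(2-3\lambda)}\in(0,1],\qquad \psi(a)=\frac{a(a-\sigma)}{a+\gamma(1-a)}\quad(0\le a\le1).$$
The derivative $\psi'(a)$ has the sign of $(1-\gamma)a^2+2\gamma a-\gamma\sigma$. This expression is strictly increasing on $[0,1]$, negative at $0$ and positive at $\sigma$. Hence $\psi$ strictly decreases up to
$$\hat x=\frac{\sigma}{1+\sqrt{1+(1-\gamma)\sigma/\gamma}}$$
and strictly increases afterwards. Let $\hat\theta=(1-\hat x)/\hat x^\gamma$, so that $e(\hat\theta)=\hat x$. We distinguish three regimes:

- **(R1)** $\lambda_1\le\lambda\le\lambda_2$.
- **(R2)** $\lambda<\lambda_1$ and $\mathbb P(\theta>\hat\theta)=0$.
- **(R3)** $\lambda<\lambda_1$ and $\mathbb P(\theta>\hat\theta)>0$.

### 3.2 The false-alarm mechanism

Let $\lambda<\lambda_1$ and $\hat B=-\psi(\hat x)$. For $B\in(0,\hat B]$, let $t'\le t$ be the solutions of $\psi=-B$. Both lie in $(0,\sigma)$. Define thresholds $\theta_-\le\hat\theta\le\theta_+$ by $e(\theta_-)=t$ and $e(\theta_+)=t'$.

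For $\theta>0$, let $X_B(\theta)$ be the unique solution $x>\gamma B$ of
$$\theta x^{\gamma-1}(x-\gamma B)=1-\sigma+B.\tag{2}$$
The candidate occupancy is
$$x_B(\theta)=\begin{cases}e(\theta),&\theta\le\theta_-,\\ X_B(\theta),&\theta>\theta_-.\end{cases}$$
Put $r_B(\theta)=1-\theta x_B(\theta)^\gamma$ and $\Delta_B=r_B-x_B$. When $r_B$ is nonnegative, it is the attendance rate of agents who know the state. A positive $\Delta_B$ is thus the attendance that the planner must deter.

**Lemma 1.** *The function $x_B$ is continuous and strictly decreasing. The gap $\Delta_B$ vanishes on $[0,\theta_-]$ and at $\theta_+$, is positive on $(\theta_-,\theta_+)$, and is negative above $\theta_+$. In (R3), exactly one $B\in(0,\hat B)$ satisfies*
$$\mathbb E[\Delta_B(\theta)]=0.\tag{3}$$

Fix this $B$, and let $Z=\mathbb E[\max(\Delta_B,0)]$. If $Z>0$, define the probability measure
$$\mu(d\theta')=\frac{-\Delta_B(\theta')}{Z}\,F(d\theta')\quad\text{on }(\theta_+,M].$$

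**Definition 1.** The *false-alarm mechanism* sends each agent a report in $[0,M]$. If $\theta\notin(\theta_-,\theta_+)$, everyone receives $\theta$. If $\theta\in(\theta_-,\theta_+)$, reports $\theta'>\theta_+$ are sent according to
$$z_\theta(d\theta')=\frac{r_B(\theta)-x_B(\theta)}{r_B(\theta)-x_B(\theta')}\,\mu(d\theta'),\tag{4}$$
and the remaining agents receive $\theta$. If $Z=0$, the mechanism is full disclosure.

The ratio in (4) lies in $(0,1)$, because $x_B(\theta')<x_B(\theta)<r_B(\theta)$. No report ever understates the risk.

**Lemma 2.** *The false-alarm mechanism has equilibrium occupancy $x_B(\theta)$.*

**Theorem 1.** *Let $G$ be uniform on $[0,1]$, $\gamma>0$ and $\lambda\in[0,\lambda_2]$, and let $F$ be any prior on $[0,M]$.*

*In (R1) and (R2), full disclosure is optimal.*

*In (R3), the false-alarm mechanism is optimal, and*
$$V^*=\tfrac12\,\mathbb E\big[\lambda x_B(\theta)-(2-3\lambda)\,\theta x_B(\theta)^{1+\gamma}\big].$$
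*Every optimal mechanism then has occupancy $x_B(\theta)$ almost surely. If $Z>0$, no public mechanism is optimal. Moreover, $Z>0$ whenever the part of $F$ above $\hat\theta$ is not a single atom.*

For linear costs the formulas reduce to
$$\lambda_1=\tfrac47,\qquad\lambda_2=\tfrac45,\qquad\hat\theta=\frac{4-5\lambda}{4-7\lambda},\qquad X_B(\theta)=B+\frac{1-\sigma+B}{\theta}.$$
A utilitarian planner then has $\hat\theta=3$ and $\hat x=\frac14$. Her function $W(\theta)=\frac14(1+\theta)^{-2}$ is convex, so full disclosure is always her best public signal. With an atomless prior, however, it is optimal only if $e(\theta)\ge\frac14$ almost surely.

## 4 General Value Distributions

We return to general $G$ and $\lambda\in[0,1]$. For $p\in(0,\bar v)$, define
$$\eta(p)=\frac{p\,g(p)}{D(p)},\qquad \rho(p)=\frac{1-\lambda+(2\lambda-1)\eta(p)}{1+\gamma\eta(p)}.$$
Here $\eta$ is the elasticity of attendance with respect to expected cost. The function $\rho$ is bounded.

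**Theorem 2.** *Fix $G$, $\gamma$ and $\lambda$ as in Section 2. Full disclosure is optimal for every bounded prior if and only if both of the following hold:*

- **(C1)** *$\rho D^{1+\gamma}$ is nonincreasing on $(0,\bar v)$.*
- **(C2)** *For all $p,b\in(0,\bar v)$,*
$$U(p)+\rho(p)D(p)(p-b)\le U(b)+\gamma b\rho(b)\big(D(p)-D(b)\big).$$

*If either fails, a mechanism with two signals beats full disclosure for some two-point prior.*

Condition (C1) says that $W$ is convex. Condition (C2) says that, when the true cost is $b$, it does not pay to give a small group the belief $p$. Together these two tests rule out a gain from every private mechanism.

Since $\beta=(x/k)^\gamma$ with $k=\theta^{-1/\gamma}$, we call $k$ the *capacity* of the workplace.

**Corollary 1.**

*(a) Full disclosure is optimal for every bounded prior if $W$ is convex in the risk and concave in the capacity. These two properties are equivalent to (C1) and to $p^{1+1/\gamma}\rho(p)$ being nondecreasing.*

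*(b) Let $\lambda=\frac12$ and $D(p)=\exp(-p^n)$ with $n>0$. Full disclosure is optimal for every bounded prior if and only if $n\le1+1/\gamma$.*

*(c) Let $\lambda=\frac12$ and $\bar v<\infty$. Full disclosure is suboptimal for some two-point prior.*

The negative statements reflect the fact that random rationing can raise consumer surplus, as studied by Bulow and Klemperer (2012). False alarms produce such rationing without enforcement.

## 5 Comparison with Public Signals

In this section $\gamma=1$.

**Example 1.** The computational study of Shah et al. (2023) takes $G$ uniform on $[0,6]$ and $F$ uniform on $[0,10]$. After normalization, $M=\frac53$. For $\lambda<\frac47$, we have $\hat\theta\ge\frac53$ exactly when $\lambda\ge\frac25$. By Theorem 1, full disclosure is optimal for $\frac25\le\lambda\le\frac45$, and no public mechanism is optimal for $\lambda<\frac25$.

Now let $\lambda=\frac12$, let $G$ be uniform on $[0,1]$, and suppose $\theta>3$ almost surely. Then $x_B=X_B$ almost surely. With $h=\mathbb E[1/\theta]$, equation (3) and Theorem 1 give
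$$B=\frac{1-h}{2(2+\mathbb E\theta+h)},\qquad 2V^*=\frac18\Big(h-\frac{(1-h)^2}{2+\mathbb E\theta+h}\Big).\tag{5}$$

**Example 2.** Let $\theta$ equal $10$ or $100$ with equal probability. In the lower state, about 88% of the agents receive a false alarm. Total surplus is about $0.00492$, against $0.00209$ under the best public signal.

The gap grows without bound, and it does not depend on uniform values. Let $V^{\rm pub}$ be the supremum of $V$ over public mechanisms. Let $V^{\rm FB}$ be the payoff of a planner who observes the state and all values and dictates attendance.

**Theorem 3.** *Let $\gamma=1$, $\lambda=\frac12$ and $\bar v=1$. Let $\theta=n\xi$, where $\xi$ is nondegenerate and takes values in a compact subset of $(0,\infty)$. Put*
$$R=\frac1{\mathbb E[\xi]\,\mathbb E[1/\xi]}<1,\qquad p_1=\frac{1+3R}{2+2R}<1.$$
*Then $V^{\rm pub}/V^{\rm FB}\to0$ as $n\to\infty$. For all large $n$, a mechanism with two private signals achieves*
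$$\frac{V}{V^{\rm FB}}\ge2(1+R)\,\mathbb E[v-p_1\mid v>p_1]>0.$$
*If $G$ is uniform, this bound equals $\frac12(1-R)$, which is also the limit of $V^*/V^{\rm FB}$.*

## 6 Concluding Remarks

Full disclosure can be the best public policy and still deliver an arbitrarily small part of the surplus that information can create. Theorem 2 identifies the workforces for which it is optimal whatever the prior. For uniform values and $\lambda\le\lambda_2$, Theorem 1 gives the optimal policy for each prior.

Three questions are not settled here. We do not determine the optimum for uniform values and $\lambda>\lambda_2$. We have no explicit optimum for other value distributions when (C1) or (C2) fails. Finally, our mechanisms do not ask agents to report their values, and mechanisms that do might achieve more.

## A Appendix

### A.1 Proofs for Sec. 2

**Proof of Proposition 1.** Conditioning on $\omega$ and on $i$ in turn gives $\mathbb E[x\beta]=\mathbb E[D(p)\beta]=\mathbb E[D(p)p]$. Hence $V=\mathbb E[U(p)]$.

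For two equilibria, the same conditioning gives
$$\mathbb E[(x-x')(\beta-\beta')]=\mathbb E[(D(p)-D(p'))(p-p')]\le0.$$
The integrand on the left is nonnegative and vanishes only if $\beta=\beta'$. So $\beta=\beta'$ almost surely, and (1) gives $p=p'$ and $x=x'$.

For a public mechanism, (1) reads $x=D(p)$ and $p=\mathbb E[\theta\mid i]\,D(p)^\gamma$. Its solution is $p=\tau^{-1}(\mathbb E[\theta\mid i])$. ∎

### A.2 Proofs for Sec. 3

For $\lambda<\lambda_1$ and $B\in(0,\hat B]$, write $A=1-\sigma+B>0$ and
$$J_\theta(x)=(1-\sigma)x-\frac{\theta x^{1+\gamma}}{1+\gamma},\qquad Q_\theta(x)=J_\theta(x)-B(1-\theta x^\gamma-x).$$
For $x>0$,
$$Q_\theta'(x)=A-\theta x^\gamma(1-\gamma B/x).$$
The function $x^\gamma(1-\gamma B/x)$ is nonpositive on $(0,\gamma B]$ and then increases strictly to infinity. So for $\theta>0$, the root $X_B(\theta)$ is well defined, and $Q_\theta$ strictly increases before it and strictly decreases after it. The root is continuous in $(\theta,B)$, strictly decreasing in $\theta$, and strictly increasing in $B$.

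**Proof of Lemma 1.** At $e=e(\theta)$, substituting $\theta e^\gamma=1-e$ gives
$$Q_\theta'(e)=\frac{e+\gamma(1-e)}{e}\,\big(\psi(e)+B\big).$$
Thus $X_B=e$ at $\theta_\pm$, $X_B<e$ between them, and $X_B>e$ above $\theta_+$. In particular, $x_B$ is continuous and strictly decreasing. The signs of $\Delta_B$ follow because $1-\theta x^\gamma-x$ strictly decreases in $x$ and vanishes at $e$.

Let $\Gamma(B)=\mathbb E[\Delta_B]$. The threshold $\theta_-$ is continuous and increasing in $B$, and the two branches of $x_B$ agree there. Hence $x_B(\theta)$ is continuous and nondecreasing in $B$, and strictly increasing if $\theta>\hat\theta$. In (R3), $\Gamma$ is therefore continuous, by bounded convergence, and strictly decreasing.

At $B=\hat B$ we have $\theta_-=\theta_+=\hat\theta$, so $\Gamma(\hat B)<0$. As $B\downarrow0$ we have $t'\to0$, so eventually $\theta_+>M$ and $\Gamma(B)>0$. ∎

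**Proof of Lemma 2.** If $Z=0$, then $\Delta_B=0$ and $x_B=e$ almost surely. Let $Z>0$ and suppose the occupancy is $x_B(\theta)$. Agents with report $i$ then attend at the rate $\max(\mathbb E[r_B(\theta)\mid i],0)$.

A report $i\le\theta_+$ is always true, so its rate is $r_B(i)\ge x_B(i)>0$. For any bounded measurable $\phi$ that vanishes on $[0,\theta_+]$, formula (4) gives
$$\mathbb E\big[\phi(i)\big(r_B(\theta)-x_B(i)\big)\big]=\int\phi\,\Delta_B\,dF+\int_{(\theta_-,\theta_+)}\Delta_B\,dF\int\phi\,d\mu=0,$$
since the two terms equal $-Z\int\phi\,d\mu$ and $Z\int\phi\,d\mu$. So a report $i>\theta_+$ has rate $x_B(i)$.

It remains to add up attendance. In a state $\theta\in(\theta_-,\theta_+)$ it is
$$r_B(\theta)-\int_{(\theta_+,M]}\big(r_B(\theta)-x_B(\theta')\big)\,z_\theta(d\theta')=r_B(\theta)-\Delta_B(\theta)=x_B(\theta).$$
Above $\theta_+$ it is $x_B(\theta)$ directly. In the remaining states it is $r_B(\theta)=x_B(\theta)$. Thus (1) holds. ∎

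For the upper bound, define
$$\chi(a)=\psi(\max(a,t))+B.$$
This function is continuous, zero on $[0,t]$ and strictly increasing on $[t,1]$. For a probability measure $\nu$ on $[0,1]$ with mean $x$, put $\beta=\theta x^\gamma$, $r=1-\beta$ and
$$L_\theta(\nu)=J_\theta(x)+\int(\chi(a)-B)(r-a)\,d\nu=Q_\theta(x)+\int\chi(a)(r-a)\,d\nu.$$

**Lemma 3.** *For every $\theta\ge0$ and $B\in(0,\hat B]$, the maximum of $L_\theta$ is $Q_\theta(x_B(\theta))$. Every maximizer has mean $x_B(\theta)$.*

*Proof.* The functional $L_\theta$ is weakly continuous on a compact set, so it has a maximizer. Let $\nu$ be any maximizer. Its mean $x$ is positive, since $L_\theta(\delta_a)=Q_\theta(a)$ is strictly increasing for small $a$.

Differentiating along $(1-\varepsilon)\nu+\varepsilon\delta_a$ shows that every point in the support of $\nu$ maximizes
$$\Phi(a)=\chi(a)(r-a)+Ka$$
over $[0,1]$, where
$$K=Q_\theta'(x)-\frac{\gamma\beta}{x}\int\chi\,d\nu=A-\frac\beta x\int\big(a+\gamma\psi(\bar a)\big)\,d\nu,\qquad\bar a=\max(a,t).$$

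We first estimate $K$. For $a\in[t,1]$, let
$$N(a)=1+\frac{\gamma\psi(a)}a=\frac{a+\gamma(1-\sigma)}{a+\gamma(1-a)}>0.$$
Direct calculation gives $(1-a)N(a)=1-\sigma-\psi(a)=A-\chi(a)$. Since $\psi(t)<0$, we also have $a+\gamma\psi(\bar a)\le aN(\bar a)$ on $[0,1]$, with equality exactly when $a\ge t$. In terms of the probability measure $\tilde\nu(da)=a\,\nu(da)/x$, it follows that
$$K\ \ge\ \int\big[\chi(a)+(r-\bar a)N(\bar a)\big]\,d\tilde\nu,\tag{6}$$
with equality if and only if $\nu([0,t))=0$.

Let $u=\max(r,t)$, so that $\Phi(u)=Ku$.

*Step 1: $K\le\chi(u)$.* Suppose $K>\chi(u)$. For $a<u$,
$$\Phi(a)-\Phi(u)\le(\chi(u)-K)(u-a)<0.$$
So $\nu$ is supported on $[u,1]$, and (6) is an equality. At a support point $a>u$, the inequality $\Phi(a)\ge\Phi(u)$ gives
$$K(a-u)\ge\chi(a)(a-r)\ge\chi(a)(a-u).$$
Thus $\chi(a)\le K$ and $r-a<0$, so the integrand in (6) is below $K$. At $a=u$ it is at most $\chi(u)<K$. This contradicts equality in (6).

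*Step 2: $\nu$ is supported on $[0,u]$.* For $a>u$, Step 1 and $\chi(a)>\chi(u)$ give
$$\Phi(a)-\Phi(u)\le(K-\chi(a))(a-u)<0.$$

*Step 3: the case $r>t$.* Here $u=r$. At a support point $a<r$, the inequality $\Phi(a)\ge\Phi(r)$ gives $\chi(a)\ge K$. Since $\bar a<r$, the integrand in (6) exceeds $K$ there. At $a=r$ it equals $\chi(r)\ge K$. So (6) forces $\tilde\nu=\delta_r$ and holds with equality. Equality excludes an atom at zero, whence $\nu=\delta_r$.

Then $x=r$, which means $x=e(\theta)>t$. Therefore $\theta<\theta_-$, $x=x_B(\theta)$ and $L_\theta(\nu)=Q_\theta(x)$.

*Step 4: the case $r\le t$.* Here $\nu$ is supported on $[0,t]$, so $x\le t$ and $L_\theta(\nu)=Q_\theta(x)$. From $\theta t^\gamma\ge\theta x^\gamma\ge1-t$ we get $\theta\ge\theta_-$. Hence $x_B(\theta)=X_B(\theta)\le t$, and the point mass at $X_B(\theta)$ has value $Q_\theta(X_B(\theta))$. Since $X_B(\theta)$ is the unique maximizer of $Q_\theta$, we must have $x=X_B(\theta)$. ∎

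**Proof of Theorem 1.**

*Regimes (R2) and (R3).* Take $B=\hat B$ in (R2), and the root of (3) in (R3). In both cases $\mathbb E[\Delta_B]=0$. The occupancy $x_B$ is induced by full disclosure in (R2), and by the false-alarm mechanism in (R3).

Consider any mechanism and its equilibrium. Write $r=1-\beta$ and $a=D(p)=\max(\mathbb E[r\mid i],0)$. For uniform values, $U(p)=\frac12a\,(\lambda-(2-3\lambda)p)$. Since $\mathbb E[a]=\mathbb E[x]$ and $\mathbb E[ap]=\mathbb E[x\beta]$,
$$V=\tfrac12\,\mathbb E[\lambda x-(2-3\lambda)x\beta]=\tfrac12(2-3\lambda)(1+\gamma)\,\mathbb E[J_\theta(x)].\tag{7}$$
The constant in front of $\mathbb E[J_\theta(x)]$ is positive.

On $\{a>0\}$ we have $\mathbb E[r-a\mid i]=0$. On $\{a=0\}$ we have $\mathbb E[r-a\mid i]\le0$ and $\chi(a)-B<0$. Hence $\mathbb E[(\chi(a)-B)(r-a)]\ge0$. Let $\nu_\omega$ be the law of $a$ given $\omega$, which has mean $x(\omega)$. Lemma 3 yields
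$$\mathbb E[J_\theta(x)]\le\mathbb E[L_\theta(\nu_\omega)]\le\mathbb E[Q_\theta(x_B(\theta))]=\mathbb E[J_\theta(x_B(\theta))].$$
With (7), this proves optimality and the formula for $V^*$. Equality requires $\nu_\omega$ to maximize $L_\theta$ almost surely, so every optimal mechanism has $x=x_B(\theta)$.

Suppose a public mechanism is optimal in (R3). Its signal determines $x=x_B(\theta)$, and hence $\theta$, because $x_B$ is strictly decreasing. By Proposition 1, $x_B(\theta)=e(\theta)$ almost surely, so $Z=0$. Finally, $Z=0$ implies $\Delta_B=0$ almost surely. By Lemma 1, all the mass above $\hat\theta$ then sits at $\theta_+$.

*Regime (R1).* We apply Corollary 1(a), whose proof does not use Theorem 1. For uniform values,
$$\rho(p)=\frac{1-\lambda-(2-3\lambda)p}{d(p)},\qquad d(p)=1-p+\gamma p.$$
Since $\rho$ is affine in $\lambda$, it suffices to check the two monotonicity conditions at $\lambda_1$ and $\lambda_2$. For positive $\rho$, they read
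$$-\frac{1+\gamma}{\gamma p}\le\frac{\rho'}{\rho}\le\frac{1+\gamma}{1-p}.$$
At $\lambda_1$, $\rho$ is a positive multiple of $(2+\gamma-2p)/d$, so
$$\frac{\rho'}\rho=-\frac{\gamma(1+\gamma)}{(2+\gamma-2p)\,d}.$$
The bounds hold because $2+\gamma-2p\ge\gamma$ and $d\ge\gamma p$. At $\lambda_2$, $\rho$ is a positive multiple of $(1+2\gamma p)/d$, so
$$\frac{\rho'}\rho=\frac{1+\gamma}{(1+2\gamma p)\,d}.$$
The bounds hold because $d\ge1-p$. ∎

### A.3 Proofs for Sec. 4

For $b>0$, let $k(b)=D(b)b^{-1/\gamma}$. This is a decreasing bijection from $(0,\bar v)$ to $(0,\infty)$, and it is zero for $b\ge\bar v$. Let $\widehat W(s)=W(s^{-\gamma})$ for $s>0$, and $\widehat W(0)=0$. The finite mean of $G$ gives $pD(p)\to0$ and $U(p)\to0$ as $p\uparrow\bar v$, so $\widehat W$ is continuous at zero.

From $U'=-\rho D(1+\gamma\eta)$ and $\tau'=D^{-\gamma}(1+\gamma\eta)$, we obtain
$$W'(\tau(p))=-\rho(p)D(p)^{1+\gamma},\qquad\widehat W'(k(p))=\gamma p^{1+1/\gamma}\rho(p).\tag{8}$$
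In particular, (C1) is equivalent to the convexity of $W$.

For $b\ge0$, define
$$f_b(p)=U(p)+\rho(p)D(p)(p-b)\quad(0<p<\bar v),$$
with $f_b(0)=U(0)$ and $f_b(p)=0$ for $p\ge\bar v$. By (8), for $0<p<\bar v$,
$$f_b(p)=W(\tau(p))+W'(\tau(p))\big(b/D(p)^\gamma-\tau(p)\big).\tag{9}$$
For $b>0$ and $0<s<b^{-1/\gamma}$, let $T_b(s)=f_b(p)$, where $p$ solves $D(p)=sb^{1/\gamma}$. Let $T_b(0)=0$, which is the limit as $s\downarrow0$. By (8), condition (C2) says that, for all $b\in(0,\bar v)$ and $s\in[0,b^{-1/\gamma})$,
$$T_b(s)\le\widehat W(k(b))+\widehat W'(k(b))\,(s-k(b)).\tag{10}$$

**Lemma 4.** *Assume (C1) and (C2), and let $b>0$. If a random variable $s\in[0,b^{-1/\gamma})$ has mean $c>0$, then $\mathbb E[T_b(s)]\le\widehat W(c)$.*

*Proof.* Write $k_0=k(b)$.

*Step 1: two pointwise bounds.* Fix $s>0$. By (9), $T_{b'}(s)$ is the value at $s^{-\gamma}$ of a tangent to $W$. As $b'$ moves from $b$ to $k^{-1}(s)$, the quantity $s\,b'^{1/\gamma}$ stays in $(0,1)$, and the point of tangency moves monotonically to $s^{-\gamma}$. By convexity, $T_{b'}(s)$ does not decrease along this path, and it ends at $\widehat W(s)$. Hence
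$$T_b(s)\le\widehat W(s).\tag{11}$$
Stopping at $b'=k^{-1}(u)$ and applying (10) there gives
$$T_b(s)\le\widehat W(u)+\widehat W'(u)(s-u)\quad\text{for every }u>0\text{ between }s\text{ and }k_0,\tag{12}$$
endpoints included. Both bounds also hold for $s=0$, because $T_{b'}(0)=0$ for every $b'$.

Define the slope
$$S_s(u)=\frac{\widehat W(u)-T_b(s)}{u-s}.$$
By (12), its derivative in $u$ is nonpositive between $s$ and $k_0$. So $S_s$ is nonincreasing there, and by continuity this extends to the endpoint $k_0$.

*Step 2: chords.* Let $s_1<c<s_2$ lie in the domain of $T_b$. We claim that the chord of $T_b$ between them passes weakly below $(c,\widehat W(c))$.

Suppose $c\le k_0$. Let $\ell$ be the line through $(s_1,T_b(s_1))$ and $(c,\widehat W(c))$. It suffices to show $\ell(s_2)\ge T_b(s_2)$. Since $S_{s_1}$ is nonincreasing, $\ell\ge\widehat W$ on $[c,k_0]$. If $s_2\le k_0$, then (11) finishes the argument. If $s_2>k_0$, the slope of $\ell$ satisfies
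$$S_{s_1}(c)\ge S_{s_1}(k_0)\ge\widehat W'(k_0),$$
by (12). To the right of $k_0$, the line $\ell$ thus lies above the tangent to $\widehat W$ at $k_0$, and (10) finishes the argument.

Suppose $c>k_0$. Let $\ell$ be the line through $(c,\widehat W(c))$ and $(s_2,T_b(s_2))$. Since $S_{s_2}$ is nonincreasing, $\ell\ge\widehat W$ on $[k_0,c]$. If $s_1\ge k_0$, then (11) gives $\ell(s_1)\ge T_b(s_1)$. If $s_1<k_0$, then $k_0>0$ and
$$S_{s_2}(c)\le S_{s_2}(k_0)\le\widehat W'(k_0).$$
So $\ell$ lies above the tangent to the left of $k_0$, and (10) gives the same conclusion.

*Step 3: a supporting line.* Step 2 says that $S_{s_2}(c)\le S_{s_1}(c)$ whenever $s_1<c<s_2$. Since $c$ is interior to the domain, some real number $\kappa$ separates these two families of slopes. With (11) at $s=c$, this gives
$$T_b(s)\le\widehat W(c)+\kappa(s-c)$$
for all $s$ in the domain. Take expectations. ∎

**Proof of Theorem 2.**

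*Sufficiency.* Consider any equilibrium. Since $\rho D$ is bounded and $\mathbb E[p-\beta\mid i]=0$, we have $V=\mathbb E[f_\beta(p)]$. We show that $\mathbb E[f_\beta(p)\mid\omega]\le W(\theta)$ almost surely. Note that $W\ge0$, because it is convex and tends to zero at infinity.

- Suppose $\beta>0$. Since $\mathbb E[\beta\mathbf 1\{p=0\}]=0$, we have $p>0$ almost surely on this event. Given $\omega$, the variable $s=D(p)\beta^{-1/\gamma}$ lies in $[0,\beta^{-1/\gamma})$ and has mean $x\beta^{-1/\gamma}=\theta^{-1/\gamma}$. Lemma 4 gives the bound.
- Suppose $\theta=0$. Then $f_0(p)\le W(0)$ for every $p$, by (9), convexity and $W(0)=U(0)\ge0$.
- Suppose $x=0$. Then $D(p)=0$ almost surely given $\omega$, so $f_\beta(p)=0\le W(\theta)$.

Hence $V\le\mathbb E[W(\theta)]$, which is the value of full disclosure.

*Necessity.* If (C1) fails, $W$ is not convex. By Proposition 1, an uninformative signal then beats full disclosure for some two-point prior.

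Suppose (C2) fails at $(p,b)$, so that $p\ne b$. For small $\varepsilon>0$, set
$$x_1=(1-\varepsilon)D(b)+\varepsilon D(p),\quad\beta_1=b,\qquad x_2=D(p),\quad\beta_2=p+\varepsilon(p-b).$$
Give equal probability to the states $\theta_j=\beta_j/x_j^\gamma$, which are positive and distinct for small $\varepsilon$. In state $\theta_2$, everyone receives signal 2. In state $\theta_1$, a fraction $\varepsilon$ receives signal 2 and the rest receive signal 1.

With occupancies $x_1$ and $x_2$, the expected cost is $b$ after signal 1 and $(\varepsilon\beta_1+\beta_2)/(1+\varepsilon)=p$ after signal 2. So (1) holds. Twice the gain over full disclosure is
$$(1-\varepsilon)U(b)+(1+\varepsilon)U(p)-\widehat W\big(x_1b^{-1/\gamma}\big)-W\big(\beta_2/D(p)^\gamma\big).$$
This vanishes at $\varepsilon=0$. By (8), its derivative there is
$$U(p)-U(b)-\gamma b\rho(b)\big(D(p)-D(b)\big)+\rho(p)D(p)(p-b),$$
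which is positive because (C2) fails. ∎

**Proof of Corollary 1.** For (a), the equivalences follow from (8). Convexity of $W$ and (9) give $T_b\le\widehat W$. Concavity of $\widehat W$ then gives (10), which is (C2).

For Weibull values and $\lambda=\frac12$, we have $\rho(p)=1/(2+2\gamma np^n)$. The conditions of (a) hold when $n\le1+1/\gamma$.

For the negative statements, take $s=0$ in (10). This gives $\widehat W(u)\ge u\widehat W'(u)$ for all $u>0$, so $\widehat W(u)/u$ is nonincreasing. When $\lambda=\frac12$, this means that the positive function
$$\frac{2\,\widehat W(k(p))}{k(p)}=p^{1/\gamma}\,\mathbb E[v-p\mid v>p]$$
is nondecreasing in $p$. If $\bar v<\infty$, it tends to zero as $p\uparrow\bar v$, so (C2) fails. For Weibull values with $n>1+1/\gamma$, the hazard rate $np^{n-1}$ is increasing, so $\mathbb E[v-p\mid v>p]\le p^{1-n}/n$. The function again tends to zero, and (C2) fails. ∎

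### A.4 Proofs for Sec. 5

**Proof of Theorem 3.** Let $h=\mathbb E[1/\theta]=\mathbb E[1/\xi]/n$, so that $1/\mathbb E\theta=Rh$.

*First best.* Values are at most one, so surplus in state $\theta$ is at most $\max_x(x-\theta x^2)=1/(4\theta)$. Thus $2V^{\rm FB}\le h/4$. Admitting the mass $1/(2\theta)$ of highest-value agents attains this bound asymptotically, since their values tend uniformly to one. Hence $2V^{\rm FB}\sim h/4$.

*Public signals.* In any public equilibrium,
$$D(p)=\frac{p}{\mathbb E[\theta\mid i]}\le\frac1{n\inf\xi}.$$
So $p\to1$ uniformly over signals and mechanisms. It follows that $0\le2U(p)\le(1-p)D(p)=o(1/n)$, and $V^{\rm pub}/V^{\rm FB}\to0$.

*Two private signals.* Set $\beta=\frac12(1+\theta/\mathbb E\theta)$ and $x=\beta/\theta$. Then
$$\mathbb E[\beta]=1,\qquad\mathbb E[x]=\frac{h(1+R)}2,\qquad\mathbb E[x(1-\beta)]=\frac{h(1-R)}4,$$
and therefore $\mathbb E[x\beta]/\mathbb E[x]=p_1$.

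In state $\theta$, send signal 1 to a fraction $x/D(p_1)$ of the agents and signal 2 to the rest. This fraction is below one for large $n$. Signal 1 induces the expected cost $p_1<1$. Since expected costs average to $\mathbb E[\beta]=1$, signal 2 induces an expected cost above one, and none of its recipients attends. Attendance is thus $x$, and (1) holds.

The surplus is $2V=\mathbb E[x]\,\mathbb E[v-p_1\mid v>p_1]$. Dividing by $2V^{\rm FB}\le h/4$ gives the stated bound.

*Uniform values.* Here $\mathbb E[v-p_1\mid v>p_1]=(1-p_1)/2$, so the bound equals $(1-R)/2$. For large $n$ we have $\theta>3$, and (5) gives $2V^*=h(1-R)/8+o(1/n)$. Hence $V^*/V^{\rm FB}\to(1-R)/2$. ∎
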